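\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Lower Bounds for Fallback-Free Number Parsing\\ With Truncated Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mushtak and Lemire (2023) showed that a widely deployed number parser, which multiplies a 64-bit significand by a power of five truncated to 128~bits, never reaches its fallback. We ask how far this extends to $n$-bit significands, $p$-bit results, decimal exponents in $[-E,E]$, and tables truncated to $n+p+2+g$ bits. When $E$ is large compared with $n$, we prove that $g=\log_2E+O(1)$ guard bits are necessary and sufficient for most precisions $p$, in the sense of natural density. Below this threshold, removing the fallback gives wrongly rounded results. In the same regime, we find the limit distribution of the hardest case. We also prove that no constant number of guard bits keeps the fallback from being called in all formats, even if $p/n$ stays near a prescribed ratio and $E\le n/2$.
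\end{abstract}

\section{Introduction}

A number parser receives a decimal number $w\times10^t$ and must return the nearest binary floating-point number. Powers of two affect only the binary exponent, so the work lies in finding the leading bits of $w\times5^t$. Lemire's parser~\cite{lemire} reads $5^t$ from a table of truncated values. It calls a slow fallback when a check indicates that the discarded bits might carry into the result. Mushtak and Lemire~\cite{ml} proved, with continued fractions and a computer search, that this check never fires when $w<2^{64}$ and the output is binary32 or binary64.

Algorithm~\ref{algo} is the same procedure with its constants turned into parameters. The significand has $n\geq4$ bits, the result has $p\geq 1$ bits, and the table has $g\ge0$ \emph{guard bits}. Binary64 corresponds to $n=64$, $p=53$, $g=9$ and $E=342$. We leave the binary exponent unbounded, since overflow and subnormal numbers are handled after the check. We call an input \emph{misrounded} if skipping the check and rounding the returned integer to the nearest $p$-bit number gives the wrong answer.

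\begin{algorithm}
\begin{algorithmic}[1]
\Require integers $w\in[1,2^n)$ and $t\in[-E,E]$
\Require $T[t]$: $5^t$ scaled by a power of two into $[2^{L-1},2^L)$ and truncated, where $L=n+p+2+g$
\State $v\leftarrow w$, shifted left into $[2^{n-1},2^n)$
\State $z\leftarrow\lfloor T[t]\times v/2^n\rfloor$
\If{$z\bmod2^{n+g}=2^{n+g}-1$ and $5^t\notin(2^{-n},2^L)$}
\State call the fallback \Comment{the check \emph{fires}}
\EndIf
\State \textbf{return} $\lfloor z/2^{n+g}\rfloor$
\end{algorithmic}
\caption{The significand computation of~\cite{lemire,ml} with general parameters. Lemire rounds the entries with $2^{-n}<5^t<1$ upward; our proofs do not use those entries.\label{algo}}
\end{algorithm}

The result of Mushtak and Lemire is sensitive to the parameters. Suppose that we halve the word size and parse binary32 with $n=32$, $p=24$ and $L=64$. For the input \texttt{3465080571e-48}, which is half of one of Paxson's test numbers~\cite{paxson}, we have
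\[
T[-48]\times v=13479973333575319897\times3465080571=39564226\times2^{70}-3417288637 .
\]
The last term is below $2^{32}$, so the check fires.

If the bits of the products were random, we would expect to need about $\log_2E$ guard bits. Binary64 sits at this threshold, since $\log_2342\approx8.4$. However, the table entries are not random, and each one nearly determines the next. We prove the following results without any randomness assumption.
\begin{enumerate}
\item \emph{The threshold is $\log_2E+O(1)$ for most precisions} (Proposition~\ref{prop:threshold}). For each $\varepsilon>0$ there is a constant $C$ with the following property, whenever $E\ge Cn$. If $g\le\log_2E-C$, some input is misrounded for a set of precisions $p$ of density at least $1-\varepsilon$. If $g\ge\log_2E+C$, the check never fires for a set of precisions of density at least $1-\varepsilon$.
\item \emph{The hardest case has a limit law} (Proposition~\ref{prop:law}). Let $\Delta$ be the least nonzero relative distance from an input to a $p$-bit number or to a midpoint between consecutive $p$-bit numbers. As $E/n\to\infty$, the distribution of $E\,2^{n+p+1}\Delta$ over $p$ becomes exponential. Its rate is explicit, and tends to $8/(3\pi^2\ln2)\approx0.39$ as $n$ grows.
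\item \emph{A constant number of guard bits is not enough, even for $E=\lfloor n/2\rfloor$} (Propositions~\ref{prop:fixed} and~\ref{prop:balanced}). For each fixed $p$, there are infinitely many $n$ for which the check fires whenever $g\le\log_2E-p-3$. For each $\gamma>0$, there are infinitely many formats with $p/n$ arbitrarily close to $\gamma$ in which it fires whenever $g\le\frac1{10}\log_2\ln\ln n$.
\end{enumerate}
The first two results average over all $p$, so a typical $p$ is much larger than $E$. They do not decide any particular format. The third covers small and balanced precisions, but shows only that the fallback is called, not that an input is misrounded. We do not know how to reach $\log_2E$ when $n$, $p$ and $E$ are comparable.

\section{Related Work}

Clinger~\cite{clinger} showed that no fixed precision suffices to convert decimal numbers of unrestricted size. Paxson~\cite{paxson}, working with Kahan, computed hard inputs for the IEEE formats. Hack~\cite{hack} expressed the required precision as the sum of the input and output precisions plus the logarithm of a largest partial quotient, which is then computed format by format. Lemire~\cite{short} gave an algorithm for the range of validity of a given truncated multiplier. Cox~\cite{cox} recently gave a computer-assisted proof that 128-bit powers suffice for both parsing and printing binary64. We know of no earlier proof that the excess over $n+p$ is unbounded when $E$ is polynomial in $n$. One can also choose each multiplier with the help of best rational approximations, as in Jeon's analysis~\cite{jeon}. Our bounds on $g$ concern truncated tables and do not cover such choices, whereas Proposition~\ref{prop:law} involves no table at all.

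The estimate $\log_2E$ comes from the customary probabilistic model of the table maker's dilemma~\cite{handbook}. Proposition~\ref{prop:law} resembles Galambos's limit law for the largest partial quotient of a random real number~\cite{galambos}. Its proof combines the classical method of separated blocks with an overlap estimate in the manner of Duffin and Schaeffer~\cite{ds}. For balanced formats we rely on Furstenberg's density theorem~\cite{furstenberg}, which was made quantitative by Bourgain, Lindenstrauss, Michel and Venkatesh~\cite{blmv}.

\section{Powers of Two and Five}

We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to the nearest integer, and $\varphi$ for Euler's function. M\"obius inversion gives
\begin{equation}\label{eq:phi}
\sum_{v\le x,\ \gcd(v,10)=1}\frac{\varphi(v)}v
=\frac{2x}5\prod_{r\text{ prime},\ r\nmid10}\Bigl(1-\frac1{r^2}\Bigr)+O(\ln x)
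=\frac{10x}{3\pi^2}+O(\ln x).
\end{equation}

For an eventually periodic set of precisions $p$, we write $\Pr$ for its natural density. When computing a density, we fix all other parameters and may assume that $p$ is large. The number 2 is a primitive root modulo every power of five, so $2^p\bmod5^k$ is uniformly distributed over the units. For $a\ge1$, a \emph{condition of level $a$} prescribes the unit $2^p\bmod5^a$. Under such a condition, and for $k\ge a$, the residue $2^p\bmod5^k$ is uniform over the $5^{k-a}$ lifts of that unit.

\begin{lemma}\label{lem:one}
Let $\theta=2^{p+c}/5^q$, where $c$ and $q\ge1$ are fixed integers.
\begin{enumerate}
\item[(a)] For every positive integer $v$ and every $\varepsilon>0$, we have $\Pr(0<\|v\theta\|\le\varepsilon)\le5\varepsilon/2$.
\item[(b)] Let $B=2^i5^j$ be an integer and assume a condition of level $a\le q$. The probability that $\theta$ lies, modulo $B$, in a given interval $J$ of length at most $B$ differs from $|J|/B$ by at most $2^i5^{a-q}/B$.
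\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $5^k$ be the denominator of $v/5^q$ in lowest terms. If $k=0$, then $v\theta$ is an integer. Otherwise $\{v\theta\}$ is uniform over the $4\cdot5^{k-1}$ reduced fractions with denominator $5^k$, and at most $2\varepsilon5^k$ of them are within $\varepsilon$ of an integer.

(b) The integer $2^{p+c}$ is divisible by $2^i$, and modulo $5^{q+j}$ it is uniform over the lifts of one class modulo $5^a$. Thus, modulo $B5^q$, it is uniform over one class modulo $2^i5^a$. It follows that $\theta\bmod B$ is uniform over a grid of spacing $2^i5^{a-q}$.
\end{proof}

Two table entries are strongly dependent. The next lemma shows that close approximations to both are nevertheless no more likely, up to a constant, than if the entries were independent. We only need to exclude the case where one approximation is a rescaling of the other.

\begin{lemma}\label{lem:two}
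Let $\theta=2^{p+c}/5^q$ and $\theta'=2^{p+c'}/5^{q'}$ with $q\le q'$. Write $\rho=\theta'/\theta=A/B$ in lowest terms, with $B=2^i5^{q'-q}$. Assume a condition of level $a\le q$, and let $2^i5^{a-q}\le\delta\le1/2$. For positive integers $v$ and $v'$, the probability that there are integers $m,m'$ with
\[
|\theta-m/v|\le\delta,\qquad|\theta'-m'/v'|\le\delta,\qquad\rho\,m/v\ne m'/v'
\]
is at most $6(1+\rho)vv'\delta^2$.
\end{lemma}
\begin{proof}
The integer $r=Av'm-Bvm'=Bvv'(\rho\,m/v-m'/v')$ satisfies $0<|r|\le R$, where $R=(1+\rho)Bvv'\delta$. It is a multiple of $d=\gcd(Av',Bv)$, so it takes at most $2R/d$ values. For each value, the congruence $Av'm\equiv r\pmod{Bv}$ has $d$ solutions $m$ modulo $Bv$. Hence $m/v$ takes at most $2R$ values modulo $B$. By Lemma~\ref{lem:one}(b), $\theta$ is within $\delta$ of a given value modulo $B$ with probability at most $3\delta/B$. The total is at most $6R\delta/B$.
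\end{proof}

In Section~\ref{sec:construct} we use two known theorems. The first is a special case of the quantitative form of Furstenberg's theorem proved by Gayfulin and Moshchevitin~\cite[Theorem~1]{gm}, following~\cite{blmv}.

\begin{theorem}\label{thm:gm}
For every sufficiently large $Q$ and every integer $P$ coprime to $Q$, each point of $[0,1]$ is within $(\ln\ln\ln Q)^{-1/9}$ of some $\{2^i5^jP/Q\}$ with integers $i,j\ge0$ and $2^i5^j\le Q^{3/2}$.
\end{theorem}

The second is Ridout's theorem~\cite{ridout} for approximations to the number 1. Here $[X]$ denotes the largest divisor of $X$ that is coprime to 10.

\begin{theorem}\label{thm:ridout}
For every $\tau>0$, only finitely many pairs of coprime positive integers $X<Y$ satisfy $(1-X/Y)\,[X][Y]/(XY)<Y^{-2-\tau}$.
\end{theorem}

Thus $(Y-X)[X][Y]\ge Y^{1-\tau}/2$ for all but finitely many coprime pairs with $Y/2\le X<Y$. The same bound is trivial when $X<Y/2$. A common factor $d$ multiplies the left side by at least $d$ and the right side by at most $d$. Hence there is $c_\tau>0$ such that all distinct positive integers $X,Y$ satisfy
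\begin{equation}\label{eq:ridout}
|X-Y|\,[X]\,[Y]\ge c_\tau\max(X,Y)^{1-\tau}.
\end{equation}

\section{Counting Fallback Cases}

Put $N=2^n$ and $b=2n+g$. For a negative exponent $t=-q$, let
\[
f_q=\lceil q\log_25\rceil,\qquad\alpha_q=2^{f_q}/5^q\in(1,2),\qquad\theta_q=2^{p+1-n}\alpha_q,
\]
so that $T[-q]=\lfloor2^b\theta_q\rfloor$. Given a normalized significand $v\in[N/2,N)$, let $y=v\theta_q$ and $\hat y=v\,T[-q]/2^b$. The number $y$ is the input times a power of two, the algorithm returns $\lfloor\hat y\rfloor$, and
\begin{equation}\label{eq:error}
2^p\le\hat y\le y<\hat y+(v/N)\,2^{-n-g}.
\end{equation}
When $5^q>N$, the check fires if and only if $m-2^{-n-g}\le\hat y<m$ for some integer $m$.

\begin{lemma}\label{lem:criteria}
Suppose that $5^q>N$.
\begin{enumerate}
\item[(a)] If the check fires, then $0<\|y\|\le2^{-n-g}$.
\item[(b)] If $v\le3N/4$ and $0<m-y\le2^{-n-g-2}$ for an integer $m$, then the check fires.
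\item[(c)] If $\hat y<m<y<2^{p+1}$ for an odd integer $m$, then the check fires and the input is misrounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Because $5^q>v$, the number $y$ is not an integer. All claims about the check now follow from~\eqref{eq:error}. In case (c) we have $2^p<m<2^{p+1}$, so $m$ is the midpoint of the consecutive $p$-bit numbers $m-1$ and $m+1$. The returned integer rounds to at most $m-1$, whereas $y$ rounds to at least $m+1$.
\end{proof}

A single good approximation can reappear at neighboring exponents when factors of 2 and 5 move between its numerator and denominator. To count it once, we use only fractions whose terms are coprime to 10.

Fix $D\ge1$ and let $\delta=D/(EN^2)$. A \emph{$D$-target} consists of the following data, none of which depends on $p$:
\begin{itemize}
\item integers $q\in[1,E]$ and $c$ with $1/D\le N2^c/5^q\le D$;
\item an integer $v\in[1,N)$ coprime to 10, and an invertible residue class $\mathcal R$ modulo $10v$;
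\item an interval $J\subseteq[-\delta,\delta]$ of length $|J|\ge\delta/D^2$.
\end{itemize}
Its \emph{weight} is $|J|/10$. A precision $p$ \emph{hits} the target if $\theta=2^{p+c}/5^q$ satisfies $\theta-m/v\in J$ for some $m\in\mathcal R$.

\begin{lemma}\label{lem:poisson}
Consider a family of $D$-targets with distinct tuples $(q,c,v,\mathcal R)$ and total weight $W$. Then
\[
\Pr(\text{no target is hit})=e^{-W}+O\Bigl(\sqrt{(n+\ln E)/E}\Bigr),
\]
where the implied constant depends only on $D$.
\end{lemma}
\begin{proof}
Let $\ell$ be the least integer with $5^\ell\ge E^2N^2$, so that $\ell=O(n+\ln E)$. Let $K=\lceil\sqrt{\ell E}\rceil$. We may assume that $\ell/E$ is small in terms of $D$, because the claim is trivial otherwise.

Each exponent $q$ admits $O(1)$ values of $c$, fewer than $N$ values of $v$, and $O(N)$ classes for each $v$. Its targets therefore have total weight $O(N^2\delta)=O(1/E)$. A hit implies $0<\|v\theta\|\le N\delta$. By Lemma~\ref{lem:one}(a), the probability of a hit at exponent $q$ is also $O(1/E)$.

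For $0\le j<E/K$, let block $j$ consist of the exponents $q\le E$ with $jK+\ell<q\le(j+1)K$. We discard the $O(\sqrt{\ell E})$ exponents outside the blocks. This changes both $W$ and the probability by $O(\sqrt{\ell/E})$.

Let $W_j=O(K/E)$ be the weight of block $j$, and let $Z$ be the number of its targets that are hit. Assume any condition of level $a=jK+1$. Every $q$ in the block satisfies $5^{a-q}\le1/(E^2N^2)$. Lemma~\ref{lem:one}(b), with $B=10$, shows that each target is hit with probability $(1+O(1/E))\,|J|/10$. Thus the conditional mean of $Z$ is $W_j+O(K/E^2)$.

Next, suppose that two distinct targets of the block are hit, through fractions $m/v$ and $m'/v'$, with $q\le q'$. The ratio $\rho=\theta'/\theta=2^{c'-c}/5^{q'-q}$ lies in $[D^{-2},D^2]$. Hence the power $2^i$ in its denominator is at most $D^2$, and $2^i5^{a-q}\le\delta$. If we had $\rho\,m/v=m'/v'$, then $\rho=1$, since $m,v,m',v'$ are all coprime to 10. This would give $q=q'$ and $c=c'$. Both fractions are reduced, so it would also give $v=v'$ and $m=m'$, and the targets would coincide. Lemma~\ref{lem:two} therefore applies.

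The block has $O(KN)$ triples $(q,c,v)$, and each triple accounts for at most one hit because $2\delta<1/N$. Summing Lemma~\ref{lem:two} over pairs of triples, we find that the conditional mean of $Z(Z-1)$ is
\[
O\bigl((KN)^2N^2\delta^2\bigr)=O(K^2/E^2).
\]
The indicator of $Z\ge1$ lies between $Z-Z(Z-1)/2$ and $Z$. Hence, under every condition of level $jK+1$, the probability that $Z=0$ is
\[
1-W_j+O(K^2/E^2)=\exp\bigl(-W_j+O(K^2/E^2)\bigr).
\]

Whether a target at exponent $q$ is hit depends only on $\theta\bmod10$, and so only on $2^p\bmod5^{q+1}$. A condition of level $jK+1$ thus determines all hits in the blocks before block $j$. We may therefore multiply the estimates over the $\lceil E/K\rceil$ blocks. The product is $\exp(-\sum_jW_j+O(K/E))$, and $K/E=O(\sqrt{\ell/E})$.
\end{proof}

\subsection*{The threshold}

An upper bound on the number of guard bits is immediate. For large $p$ we have $5^E<2^L$, so the check can fire only at exponents $-q$ with $5^q>N$. There are at most $E$ such exponents and $N/2$ normalized significands. By Lemmas~\ref{lem:criteria}(a) and~\ref{lem:one}(a), the check fires on some input with probability at most
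\[
E\cdot\frac N2\cdot\frac52\,2^{-n-g}=\frac54E\,2^{-g}.
\]

For the lower bound, we choose targets that force a misrounding. Fix an integer $k\ge0$, suppose that $E\ge2^{k+1}$, and take $g=\lfloor\log_2E\rfloor-k$. We use
\begin{itemize}
\item every $q\le E$ with $\alpha_q<8/5$, and $c=f_q+1-n$, so that $\theta=\theta_q$;
\item every $v\in(N/2,5N/8]$ coprime to 10;
\item every invertible class of integers $m$ modulo $10v$ with $\{2^bm/v\}<1/2$;
\item the interval $J=(0,2^{-b-1})$.
\end{itemize}
We have $N2^c/5^q=2\alpha_q\in(2,4)$ and $2^{k-1}\le EN^2|J|<2^k$. These are therefore $D$-targets for $D=2^{k+2}$. Since $v>1$ is odd and coprime to $m$, the number $\{2^bm/v\}$ is neither $0$ nor $1/2$. The symmetry $m\mapsto-m$ then shows that we keep exactly half of the $4\varphi(v)$ invertible classes.

Suppose that such a target is hit. Then $2^b\theta_q$ exceeds $2^bm/v$ by less than $1/2$, so
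\[
T[-q]=\lfloor2^bm/v\rfloor<2^bm/v<2^b\theta_q .
\]
This says that $\hat y<m<y$. The integer $m$ is odd, and $y=2^{p+1}\alpha_qv/N<2^{p+1}$. Moreover $5^{-q}\le y-m<v2^{-b-1}<1/N$, so $5^q>N$. By Lemma~\ref{lem:criteria}(c), the input $v\times10^{-q}$ is misrounded. It remains misrounded with fewer guard bits, because lowering $g$ leaves $y$ unchanged and cannot increase $\hat y$.

We now bound the weight from below. If $\alpha_q\ge8/5$, then $\alpha_{q+1}=4\alpha_q/5<8/5$, so we use at least $\lfloor E/2\rfloor$ exponents. For every $n\ge4$, at least one of $N/2+1$ and $N/2+3$ is an admissible $v$. Together with~\eqref{eq:phi}, this shows that $\sum_v\varphi(v)$ is at least a positive absolute constant times $N^2$. Hence, for an absolute constant $c_0>0$,
\[
W\ge\lfloor E/2\rfloor\sum_v2\varphi(v)\,\frac{2^{-b-1}}{10}\ge c_0E\,2^{-g}\ge c_02^k .
\]
Given $\varepsilon>0$, choose $k$ with $\exp(-c_02^k)\le\varepsilon/2$. Then choose $C\ge2^{k+1}$ so that the error in Lemma~\ref{lem:poisson} is at most $\varepsilon/2$ whenever $E\ge Cn$. Every integer $g\le\log_2E-C$ is at most $\lfloor\log_2E\rfloor-k$. This establishes our main result.

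\begin{proposition}\label{prop:threshold}
Let $n\ge4$, $E\ge1$ and $g\ge0$.
\begin{enumerate}
\item[(a)] The precisions $p$ for which the check fires on some input have density at most $\frac54E\,2^{-g}$.
\item[(b)] For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that if $E\ge Cn$ and $g\le\log_2E-C$, then some input is misrounded for every $p$ in a set of density at least $1-\varepsilon$.
\end{enumerate}
\end{proposition}

\subsection*{The hardest case}

Lemma~\ref{lem:poisson} also determines how close the inputs come to a rounding boundary. Put $M=2^{p+1}$. A \emph{breakpoint} is a number $m2^k$ with integers $k$ and $1\le m<M$. Let $\Delta$ be the minimum of $|\beta-x|/x$ over all inputs $x$ and all breakpoints $\beta\ne x$. Fix $\lambda>0$ and put $\eta=\lambda/(ENM)$. We want the probability that $\Delta>\eta$ as $E/n\to\infty$, so we may assume that $\eta M<1$.

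Call an input $x$ and a breakpoint $\beta$ a \emph{close pair} if $0<|\beta-x|\le\eta x$. Distinct breakpoints are at relative distance at least $1/M>\eta$, so the input in a close pair is not a breakpoint. For large $p$, this excludes all nonnegative decimal exponents. Let $y_{w,q}\in[M/2,M)$ be $w5^{-q}$ scaled by a power of two. The input $w\times10^{-q}$ belongs to a close pair if and only if $0<\|y_{w,q}\|\le\eta\,y_{w,q}$. The right side does not depend on $p$ and is less than $\lambda/(EN)$. In particular, these events are eventually periodic. By Lemma~\ref{lem:one}(a), a close pair at the single exponent $-E$ has probability $O(\lambda/E)$.

Consider a close pair $x=w\times10^{-q_0}$, $\beta=m_02^{k_0}$. Write
\[
\frac x\beta=\frac{2^kv}{5^qm},
\]
where $v$ and $m$ are positive integers, coprime to each other and to 10. If $\nu$ denotes the exponent of 5 in an integer, then
\[
q=q_0+\nu(m_0)-\nu(w),\qquad v5^{\nu(w)}\le w,\qquad m5^{\nu(m_0)}\le m_0 .
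\]
If $q\le0$, then $v5^{-q}<N$ is both an input and a breakpoint, and it forms a close pair with $m2^{-k}$. This is impossible. If $q>E$, then $m5^{q-E}\le m_0<M$, so $v\times10^{-E}$ belongs to a close pair. In the remaining case, $y=2^kv/5^q$ satisfies $y\le(M-1)/(1-\eta)<M$. Thus we have
\begin{equation}\label{eq:reduced}
|y-m|\le\eta y,\quad y=2^{-i}y_{v,q},\quad i\ge0,\quad1\le q\le E,\quad1\le v<N,\quad\gcd(v,10)=\gcd(m,10v)=1 .
\end{equation}
Conversely, in any solution of~\eqref{eq:reduced}, the integer $m$ is positive, odd and less than $M+1$, and $y\ne m$. It therefore gives a close pair. Hence $\Pr(\Delta>\eta)$ is, up to $O(\lambda/E)$, the probability that~\eqref{eq:reduced} has no solution.

The values of $i$ in~\eqref{eq:reduced} are bounded independently of $p$. Indeed, write $y=2^kv/5^q$. If $k<0$, then $|y-m|\ge2^k/5^q=y/v>\eta y$. So $k\ge0$, and $5^{-E}\le|y-m|\le\eta y<2^{-i}$.

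Fix an integer $I\ge1$. By Lemma~\ref{lem:one}(a), a given triple $(q,v,i)$ yields a solution with probability at most $\frac52\lambda2^{-i}/(EN)$. Solutions with $i\ge I$ or $v<2^{-I}N$ thus have total probability at most $10\lambda2^{-I}$. The other solutions are exactly the hits of the targets with $\theta=y/v$, with $J=[-\eta\theta,\eta\theta]$, and with all $4\varphi(v)$ invertible classes. The quantity
\[
\frac{N\theta}M=\frac yM\cdot\frac Nv
\]
does not depend on $p$ and lies in $[2^{-I},2^I]$. Hence these are $D$-targets for some $D$ depending only on $\lambda$ and $I$. Their total weight is
\[
W=\sum_{v,q,i}4\varphi(v)\,\frac{2\eta\,2^{-i}y_{v,q}}{10v}
=\frac{8\lambda(1-2^{-I})}{5N}\sum_{\substack{2^{-I}N\le v<N\\ \gcd(v,10)=1}}\frac{\varphi(v)}v\cdot\frac1E\sum_{q=1}^E\frac{y_{v,q}}M .
\]
We have $y_{v,q}/M=2^{\{\log_2v-q\log_25\}-1}$. Since $\log_25$ is irrational, the average over $q$ tends to $\int_0^12^{s-1}\,ds=1/(2\ln2)$ as $E\to\infty$, uniformly in $v$. Thus $W=\kappa_n\lambda+O(\lambda2^{-I})+o(1)$, where
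\[
\kappa_n=\frac4{5N\ln2}\sum_{v<N,\ \gcd(v,10)=1}\frac{\varphi(v)}v .
\]
We apply Lemma~\ref{lem:poisson}, let $E/n\to\infty$, and then let $I\to\infty$. With~\eqref{eq:phi}, we obtain the limit law.

\begin{proposition}\label{prop:law}
For every fixed $\lambda>0$, as $E/n\to\infty$ and uniformly in $n\ge4$, the precisions $p$ with
\[
\Delta>\frac{\lambda}{E\,2^{n+p+1}}
\]
have density $e^{-\kappa_n\lambda}+o(1)$. Moreover, $\kappa_n=8/(3\pi^2\ln2)+O(n2^{-n})$.
\end{proposition}

\section{Constructing Fallback Cases}\label{sec:construct}

We now turn to formats in which $p$ is not large compared with $n$. Averaging over $p$ is no longer available, so we look for exponents $-q$ with $5^q$ only moderately larger than $N$.

When $p$ is fixed, there is an explicit family. Let $q=2^k$, so that $2^{k+2}$ divides $5^q-1$. The integer $v=(5^q-1)/2^{k+2}$ has exactly $n=f_q-k-2$ bits. We have $5^q>N$, and $n/3<q<n/2$ for large $k$. Furthermore,
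\[
y=v\theta_q=2^{p+1}(1-5^{-q}),\qquad\text{so}\qquad0<2^{p+1}-y<2^{p+2-f_q}=2^{p-k-n}.
\]
The binary expansion of an irrational number contains infinitely many ones. Hence $\log_2\alpha_q=\{-2^k\log_25\}\ge1/2$ for infinitely many $k$. For these $k$ we have $v/N<1/\alpha_q<3/4$, and Lemma~\ref{lem:criteria}(b) applies whenever $g\le k-p-2$. Since $k\ge\log_2\lfloor n/2\rfloor-1$, we get the following bound.

\begin{proposition}\label{prop:fixed}
For every $p$ there are infinitely many $n$ such that, with $E=\lfloor n/2\rfloor$, the check fires on some input whenever $0\le g\le\log_2E-p-3$.
\end{proposition}

This bound is empty when $p$ is proportional to $n$. In that case we need the residue $-2^{-e}\bmod5^q$ to be a small fraction of $5^q$, with $e$ proportional to $q$. Lowering $e$ by one multiplies this fraction by 2 modulo 1, and lowering $q$ by one multiplies it by 5. The candidates thus form an orbit of the kind covered by Theorem~\ref{thm:gm}.

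Fix $\gamma>0$ and $\varepsilon>0$, and choose $\sigma$ with $0<\sigma<\min(1,\gamma,\varepsilon)/2$. For a large integer $n_0$, put
\[
q_0=\lfloor n_0/\log_25\rfloor,\qquad e_0=\lfloor\gamma n_0\rfloor,\qquad H=2^{\sigma n_0},\qquad\omega=2(\ln\ln n_0)^{-1/9}.
\]
Let $u\in(0,5^{q_0})$ and $m_0$ be the integers with $m_05^{q_0}-u2^{e_0}=1$, and let $\xi=u/5^{q_0}$.

\begin{lemma}\label{lem:orbit}
If $n_0$ is large enough, there are integers $i,j\ge0$ with $2^i5^j\le H^{3/2}$ and $\omega\le\{2^i5^j\xi\}\le3\omega$.
\end{lemma}
\begin{proof}
By Dirichlet's theorem, there is a reduced fraction $P/Q$ with $1\le Q\le H$ and $|\xi-P/Q|\le1/(QH)$. We first show that $Q$ is large. The integers $s=Qu-P5^{q_0}$ and $s'=Qm_0-P2^{e_0}$ satisfy
\[
s'5^{q_0}-s2^{e_0}=Q,\qquad|s|\le5^{q_0}/H .
\]
Since $0<Q<\min(2^{e_0},5^{q_0})$, they are nonzero and have the same sign. Put $X=|s|2^{e_0}$ and $Y=|s'|5^{q_0}$. Then $|X-Y|=Q$ and $Y\le2X\le2^{(1+\gamma)n_0}$. Take $\tau=\sigma/(3+3\gamma)$, so that $Y^\tau\le H^{1/3}$. By~\eqref{eq:ridout},
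\[
Q\,|s|\,|s'|\ge c_\tau Y^{1-\tau}\ge c_\tau|s'|\,5^{q_0}H^{-1/3}.
\]
Hence $Q\ge c_\tau H^{2/3}$, and $\ln\ln\ln Q$ is asymptotic to $\ln\ln n_0$.

Theorem~\ref{thm:gm} now gives $2^i5^j\le Q^{3/2}$ such that $\{2^i5^jP/Q\}$ is within $3\omega/4$ of $2\omega$. Replacing $P/Q$ by $\xi$ moves this point by at most $Q^{1/2}/H\le H^{-1/2}\le\omega/4$.
\end{proof}

Take $i$ and $j$ from Lemma~\ref{lem:orbit}, and let $e=e_0-i$ and $q=q_0-j$. Because $i+j\log_25\le\frac32\sigma n_0$, both $e$ and $q$ are at least a positive constant times $n_0$. The residue $u'=2^iu\bmod5^q$ satisfies
\[
u'/5^q=\{2^i5^j\xi\}\in[\omega,3\omega],\qquad u'2^e\equiv-1\pmod{5^q}.
\]
We choose $r\in\{1,3\}$ so that $v=ru'$ is at most $3N/4$, where $n$ is the bit length of $v$ and $N=2^n$. This is possible: if $u'\in(\frac342^h,2^h)$ for an integer $h$, then $3u'\in(\frac9{16}2^{h+2},\frac342^{h+2})$. For large $n_0$ we have
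\[
\omega5^q<N\le18\omega5^q<5^q .
\]

Finally, we set $p=e-1+n-f_q$, so that $\theta_q=2^e/5^q$. The last display gives $n=q\log_25+o(n_0)$, and hence $p=e+o(n_0)$. For large $n_0$, it follows that $q<n/2$, that $|n-n_0|\le\varepsilon n_0$, and that $|p-\gamma n_0|\le\varepsilon n_0$. Since $v2^e\equiv-r\pmod{5^q}$, the number $y=v\theta_q$ satisfies
\[
0<m-y=r/5^q\le54\omega/N
\]
for an integer $m$. By Lemma~\ref{lem:criteria}(b), the check fires on $v\times10^{-q}$ as soon as $2^g\le1/(216\omega)$. For large $n_0$, this holds whenever $2^g\le(\ln\ln n)^{1/10}$. We arrive at our last result.

\begin{proposition}\label{prop:balanced}
Let $\gamma>0$ and $\varepsilon>0$. For every sufficiently large $n_0$, there are $n$ and $p$ with $|n-n_0|\le\varepsilon n_0$ and $|p-\gamma n_0|\le\varepsilon n_0$ such that, with $E=\lfloor n/2\rfloor$, the check fires on some input whenever
\[
0\le g\le\tfrac1{10}\log_2\ln\ln n .
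\]
\end{proposition}

The required size of $n_0$ is not effective, because of Theorem~\ref{thm:ridout}. The proposition shows that the nine guard bits of binary64 cannot be replaced by any constant that keeps Algorithm~\ref{algo} free of fallback in all formats, even among formats with nearly the same ratio $p/n$ and a much smaller ratio $E/n$.

\begin{thebibliography}{99}
\bibitem{lemire} D. Lemire. Number parsing at a gigabyte per second. \emph{Software: Practice and Experience} 51 (2021), 1700--1727.
\bibitem{ml} N. Mushtak and D. Lemire. Fast number parsing without fallback. \emph{Software: Practice and Experience} 53 (2023).
\bibitem{paxson} V. Paxson. A program for testing IEEE decimal--binary conversion. Report, University of California, Berkeley, 1991.
\bibitem{clinger} W. D. Clinger. How to read floating point numbers accurately. In \emph{Proc. PLDI}, 1990, 92--101.
\bibitem{hack} M. Hack. On intermediate precision required for correctly-rounding decimal-to-binary floating-point conversion. In \emph{Proc. 6th Conference on Real Numbers and Computers}, 2004.
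\bibitem{short} D. Lemire. Exact short products from truncated multipliers. arXiv:2303.14321, 2023.
\bibitem{cox} R. Cox. Fast unrounded scaling: proof by Ivy. \url{https://research.swtch.com/fp-proof}, January 2026.
\bibitem{jeon} J. Jeon. Dragonbox: a new floating-point binary-to-decimal conversion algorithm. Manuscript, \url{https://github.com/jk-jeon/dragonbox}.
\bibitem{handbook} J.-M. Muller et al. \emph{Handbook of Floating-Point Arithmetic}, 2nd edition. Birkh\"auser, 2018.
\bibitem{galambos} J. Galambos. The distribution of the largest coefficient in continued fraction expansions. \emph{Quarterly Journal of Mathematics} 23 (1972), 147--151.
\bibitem{ds} R. J. Duffin and A. C. Schaeffer. Khintchine's problem in metric Diophantine approximation. \emph{Duke Mathematical Journal} 8 (1941), 243--255.
\bibitem{furstenberg} H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Mathematical Systems Theory} 1 (1967), 1--49.
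\bibitem{blmv} J. Bourgain, E. Lindenstrauss, P. Michel and A. Venkatesh. Some effective results for $\times a\times b$. \emph{Ergodic Theory and Dynamical Systems} 29 (2009), 1705--1722.
\bibitem{gm} D. Gayfulin and N. Moshchevitin. On Furstenberg's Diophantine result. arXiv:2301.08212, 2023.
\bibitem{ridout} D. Ridout. Rational approximations to algebraic numbers. \emph{Mathematika} 4 (1957), 125--131.
\end{thebibliography}

\end{document}
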